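# A short proof of consistency for large-dimensional factor models based on high-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main consistency theorem of Pelger (2015) for principal component estimators of loadings, factors, common components and their quadratic covariations. The model has a fixed number of pervasive semimartingale factors. The residuals are martingales, independent of the factors, whose quadratic covariation and instantaneous predictable covariation have bounded eigenvalues. The proof consists of one second-moment lemma and the eigenvector equation. It gives the original rates, uniformly over the observation times, and does without the original row-sum, distinct-eigenvalue and growth conditions. Under additional regularity, dependence, jump and growth conditions taken from the original paper, I also derive the mixed-normal limits of the loadings and the factors.

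**Keywords:** Approximate factor model, High-frequency data, PCA, Semimartingales, Jumps, Stable convergence

**JEL classification:** C14, C38, C55, C58

## 1 Introduction

High-frequency prices of many assets make it possible to estimate latent risk factors over a short horizon. Pelger (2015, 2019) provides the statistical foundation for doing this by principal components when both factors and residuals can jump. His central result, Theorem 1, says that the estimated loadings, factors and common components converge at rate $\sqrt{\min(N,M)}$, where $N$ counts assets and $M$ counts increments. It also says that their quadratic covariations are estimated consistently. The original proof draws on about twenty auxiliary results.[^1]

This paper proves all three parts of that theorem from a single lemma. I use only part of the original assumptions: pervasive semimartingale factors, martingale residuals independent of them, and bounded eigenvalues for the residual covariations. The complete proof is in Appendices B and C.

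Three observations make it short. First, the eigenvalue bound on the residuals is exactly what the Itô isometry requires, and the factors can be conditioned on. Hence nothing has to be localized. Second, the rotation matrix and its inverse only have to be bounded, so no limits of eigenvalues or eigenvectors are needed. Third, I measure errors in a norm that controls both the partial sums and the squares of the increments. One bound then covers the factor levels and all quadratic covariations.

The same equations lead to the distribution theory. For the loadings I add Pelger's regularity and row-sum conditions and $\sqrt M/N\to0$. For the factors I add his regularity and negligible-jump conditions and $\sqrt N/M\to0$, but not his fourth-moment dependence condition. I do not treat his other results, such as those on jump factors, the number of factors or the distribution of the common components.

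My argument builds on the literature on long-horizon factor models. Expanding the eigenvector equation around a rotation of the true parameters goes back to Stock and Watson (2002), Bai and Ng (2002) and Bai (2003). The closest work is Bai and Ng (2020, 2023), who shorten these proofs by bounding whole matrices instead of their entries. I take that idea from them, and equation (5) below is a version of their equivalence of rotation matrices. Weyl's inequality is used in a similar way by Fan, Liao and Mincheva (2013). For high-frequency data, Frobenius-norm and similar bounds on the residual matrix are common, see for example Aït-Sahalia and Xiu (2017), and Koike (2023) obtains sharper spectral bounds. The integration by parts in my lemma also appears in Pelger's Proposition C.1. The tools are therefore known. My contribution is to show how few of them the theorem needs.

Sections 2 and 3 describe the model and the estimators. Section 4 states the consistency theorem and Section 5 the distribution results. Section 6 compares the argument with earlier proofs, and Section 7 concludes. The proofs are in the appendices.

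[^1]: Numbered results of Pelger refer to the version of August 20, 2015. My comparisons are with that version and not with the supplement to the journal article.

## 2 Model Setup

On one filtered probability space consider a $K$-dimensional factor process $F(t)$ and a sequence of residual processes $e_1(t),e_2(t),\dots$. The observed processes are

$$X_i(t)=\Lambda_i^\top F(t)+e_i(t),\qquad i=1,\dots,N,\quad t\in[0,T],$$

with nonrandom loadings $\Lambda=(\Lambda_1,\dots,\Lambda_N)^\top$. Only increments will be used, so all processes start at zero. The observation times are $t_j=jh$ with $h=T/M$. The numbers $K$ and $T$ are fixed, and all limits are taken along an arbitrary sequence with

$$\delta=\min(N,M)\to\infty.$$

For a process $Y(t)$, the symbol $Y$ without a time argument denotes the matrix of increments. Its $j$th row is the transpose of $\Delta_jY=Y(t_j)-Y(t_{j-1})$. Thus

$$X=F\Lambda^\top+e,$$

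and $X_i$ and $e_i$ are the $i$th columns of $X$ and $e$. Brackets $[\cdot,\cdot]$ and $\langle\cdot,\cdot\rangle$ without a time index are evaluated at $T$.

I write $\|\cdot\|$ for the Frobenius norm and $\lambda_k(\cdot)$ for the $k$th largest eigenvalue. For any matrix $A$ with $M$ rows, let $A(t_m)$ be the sum of its first $m$ rows, written as a column. Define

$$\|A\|_*=\|A\|+\max_{m\le M}\|A(t_m)\|.$$

This norm satisfies $\|AB\|_*\le\|A\|_*\|B\|$. A fixed semimartingale has $\|Y\|_*=O_p(1)$, because $Y^\top Y\xrightarrow{p}[Y,Y]$ and its paths are bounded on $[0,T]$.

## 3 Estimation Approach

Let $V_{MN}$ be the diagonal matrix of the $K$ largest eigenvalues of $X^\top X/N$, in decreasing order. The estimated loadings are corresponding eigenvectors:

$$\frac1N X^\top X\hat\Lambda=\hat\Lambda V_{MN},\qquad \frac1N\hat\Lambda^\top\hat\Lambda=I_K. \tag{1}$$

The increments of the factors, of the common components $C_i=F\Lambda_i$ and of the residuals are estimated by

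$$\hat F=\frac1N X\hat\Lambda,\qquad \hat C_i=\hat F\hat\Lambda_i,\qquad \hat e_i=X_i-\hat C_i.$$

Loadings and factors are identified only up to an invertible transformation. I use the same rotation $H$ as Pelger:

$$Q_{MN}=\frac1N\hat\Lambda^\top\Lambda,\qquad H=F^\top F\,Q_{MN}^\top V_{MN}^{-1}.$$

Inverses may be defined arbitrarily where they do not exist.

## 4 Consistency Results

### 4.1 Assumptions

**Assumption 1. Factor structure**

1. **Processes.** $F$ is a semimartingale and each $e_i$ is a square integrable martingale.
2. **Pervasive factors.** $\Sigma_F=[F,F]$ is positive definite a.s., and $\Lambda^\top\Lambda/N$ converges to a positive definite matrix $\Sigma_\Lambda$.
3. **Independence.** The process $F$ is independent of the residual processes.
4. **Bounded residual spectrum.** $\lambda_1([e,e])=O_p(1)$. Moreover $\langle e,e\rangle_t=\int_0^tG(s)\,ds$, where $\lambda_1(G(s))\le c$ a.s. for a constant $c$ that does not depend on $s$ or $N$.

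Each of these conditions is contained in Pelger's Assumption 1.

### 4.2 Consistency

**Theorem 1. Consistency of the estimators**

*Let Assumption 1 hold and fix $i$ and $k$. With probability tending to one $V_{MN}$ and $H$ are invertible, and $H$ and $H^{-1}$ are $O_p(1)$. Furthermore:*

1. *Loadings:*
$$\hat\Lambda_i-H^\top\Lambda_i=O_p(\delta^{-1/2}).$$

2. *Factors and common components:*
$$\|\hat F-FH^{-\top}\|_*=O_p(\delta^{-1/2}),\qquad \|\hat C_i-C_i\|_*=O_p(\delta^{-1/2}).$$
*In particular, $\hat F(T)-H^{-1}F(T)$ and $\hat C_i(T)-C_i(T)$ are $O_p(\delta^{-1/2})$.*

3. *Quadratic covariations: for every semimartingale $Y$,*
$$\begin{aligned}
\hat F^\top\hat F&=H^{-1}[F,F]H^{-\top}+o_p(1), & \hat F^\top Y&=H^{-1}[F,Y]+o_p(1),\\
\hat e_i^\top\hat e_k&=[e_i,e_k]+o_p(1), & \hat e_i^\top Y&=[e_i,Y]+o_p(1),\\
\hat C_i^\top\hat C_k&=[C_i,C_k]+o_p(1), & \hat C_i^\top Y&=[C_i,Y]+o_p(1).
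\end{aligned}$$

This contains Pelger's Theorem 1, with the same estimators, rotation and rates. His statement also assumes an Itô structure and distinct eigenvalues of $\Sigma_\Lambda\Sigma_F$. It assumes a row-sum condition for parts 2 and 3, and $\sqrt M/N\to0$ for part 3. None of these is used here. In addition, part 2 now holds uniformly over the observation times.

## 5 Asymptotic Distribution

The limit laws require more structure. Assumptions 2 and 4 below correspond to Pelger's assumptions with the same numbers. Assumption 3 collects the regularity conditions from his Assumption 1 that Theorem 1 did not need.

**Assumption 2. Row sums.** For each $i$, $\sum_{k=1}^N|[e_k,e_i]|=O_p(1)$.

**Assumption 3. Regularity**

1. $\sup_i\|\Lambda_i\|<\infty$.
2. For each $i$, the process $(F,e_i)$ is an Itô semimartingale satisfying the local boundedness condition (H) of Appendix F.[^2]
3. The eigenvalues of $\Sigma_\Lambda\Sigma_F$ are distinct a.s.

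[^2]: I read Pelger's Definition 1 as implying (H), as he does in his Theorems L.1 and L.2. This reading plays no role in Theorem 1.

**Assumption 4. Negligible residual jumps.** Write $e=e^C+e^D$ for the decomposition into a continuous and a purely discontinuous martingale. For some possibly random matrix $\Phi$,

$$\frac1N\Lambda^\top[e,e]\Lambda\xrightarrow{p}\Phi,\qquad \frac1N\Lambda^\top\langle e^D,e^D\rangle\Lambda\xrightarrow{p}0.$$

Let $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=\Upsilon V\Upsilon^\top$ be a measurable spectral decomposition with decreasing eigenvalues, and set $Q=\Upsilon^\top\Sigma_\Lambda^{1/2}$. Eigenvectors are determined only up to sign. For the limit laws I choose the signs of the columns of $\hat\Lambda$ so that $\Upsilon^\top\Sigma_\Lambda^{1/2}H$ has a nonnegative diagonal. The symbol $\xrightarrow{L-s}$ denotes stable convergence in law.

**Theorem 2. Asymptotic distribution of the loadings**

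*Under Assumptions 1, 2 and 3,*

$$\hat\Lambda_i-H^\top\Lambda_i=V_{MN}^{-1}Q_{MN}F^\top e_i+O_p(1/\delta).$$

1. *If $\sqrt M/N\to0$, then*
$$\sqrt M(\hat\Lambda_i-H^\top\Lambda_i)\xrightarrow{L-s}N\big(0,\;T\,V^{-1}Q\Gamma_iQ^\top V^{-1}\big).$$
*Here, with $\sigma_F^2$ the $K\times K$ spot covariance matrix of $F$ and $\sigma_{e_i}^2$ the spot variance of $e_i$,*
$$\Gamma_i=\int_0^T\sigma_F^2\sigma_{e_i}^2\,ds+\sum_{s\le T}\Delta F(s)\Delta F(s)^\top\sigma_{e_i}^2(s)+\sum_{s\le T}(\Delta e_i(s))^2\sigma_F^2(s).$$

2. *If $\liminf\sqrt M/N>0$, then $N(\hat\Lambda_i-H^\top\Lambda_i)=O_p(1)$.*

This is Pelger's Theorem 3, whose variance formula corresponds to $T=1$.

**Theorem 3. Asymptotic distribution of the factors**

*Under Assumptions 1 and 3,*

$$\hat F(T)-H^{-1}F(T)=\frac1NH^\top\Lambda^\top e(T)+O_p(1/\delta).$$

*If in addition Assumption 4 holds and $\sqrt N/M\to0$, then*

$$\sqrt N\big(\hat F(T)-H^{-1}F(T)\big)\xrightarrow{L-s}N\big(0,\;Q^{-\top}\Phi Q^{-1}\big).$$

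This contains Pelger's Theorem 4. His expansion has a further remainder of order $M^{-1/2}$, which he controls either by $N/M\to0$ or by his Assumption 5 on fourth moments. Neither is needed here, nor is the row-sum condition.

## 6 Differences to Earlier Proofs

**The original proof.** Pelger splits the loading error into four sums and bounds each of them several times. He derives second-order rates for the loadings and for single factor increments, and then adds up the $M$ errors. This summation produces the condition $\sqrt M/N\to0$. His route also uses localization, a central limit theorem for realized covariation, and the limits of $V_{MN}$ and $Q_{MN}$. My proof of Theorem 1 uses none of these, and it treats the error as one matrix.

**The simplified long-horizon proofs.** Bai and Ng (2020, 2023) give the shortest arguments I know for the long-horizon model. They assume high-level bounds on the residuals, and they identify the limit of the rotation under distinct eigenvalues. In the 2020 paper, results for individual loadings come out of the second-order theory. In Appendix C, boundedness of $H^{-1}$ follows from the normalization in (1), and an individual loading is one row of the basic equation. The residual bounds are proved rather than assumed.

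The further shortcut in Bai and Ng (2023) rests on a spectral condition, which in the present scaling reads $\lambda_1(e^\top e)=O_p(1+N/M)$. It can fail under Assumption 1. Take $T=1$, $N=M$ and

$$e_i(t)=\beta_i(t)+\xi_i1_{\{\tau_i\le t\}},$$

with independent Brownian motions $\beta_i$, random signs $\xi_i$ and standard exponential times $\tau_i$. Both $G$ and $[e,e]$ are diagonal with entries at most 2. Each $\tau_i$ falls into each sampling interval with probability at least $1/(3N)$. As in the classical occupancy problem, the number $L_N$ of jumps in the fullest interval tends to infinity in probability. On that interval the jump part of $\Delta_je$ has norm $\sqrt{L_N}$, while the Brownian part is $O_p(1)$. Hence $\lambda_1(e^\top e)\ge\max_j\|\Delta_je\|^2\to\infty$ in probability.

The spectral bounds of Koike (2023) do allow for jumps, but they rest on non-commutative martingale inequalities. Theorem 1 needs only the Frobenius norm.

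## 7 Conclusion

With pervasive factors and independent martingale residuals of bounded spectrum, consistency of high-frequency principal components follows from three second-moment bounds and the eigenvector equation. Distinct eigenvalues, row-sum bounds and relative growth conditions on $N$ and $M$ enter only in the distribution theory.

## A Structure of Appendix

Appendices B and C contain the whole proof of Theorem 1. Besides the Itô isometry, integration by parts and Doob's $L^2$ inequality, they use two textbook facts:

- **Weyl's inequality.** For symmetric $A$ and $B$, $|\lambda_k(A+B)-\lambda_k(A)|\le\|B\|$.
- **Realized covariation.** For fixed semimartingales, $Y^\top Z\xrightarrow{p}[Y,Z]$ (Jacod and Shiryaev (2003), Theorem I.4.47).

Appendices D and E prove Theorems 2 and 3. Appendix F states the classical fixed-dimensional central limit theorem that is used for Theorem 2.

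## B Intermediate Asymptotic Results

**Lemma B.1. Residual bounds**

*Let Assumption 1 hold. Let $A$ and $B$ be nonrandom matrices with $N$ rows, whose entries and numbers of columns may depend on $N$ and $M$. Then*

1. $\|eA\|_*=O_p(\|A\|)$,
2. $\|F^\top eA\|=O_p(\|A\|/\sqrt M)$,
3. $\|A^\top(e^\top e-[e,e])B\|=O_p(\|A\|\|B\|/\sqrt M)$.

*Proof.* Take columns $a$ of $A$ and $b$ of $B$, and set $y(t)=a^\top e(t)$ and $z(t)=b^\top e(t)$. The martingale $y$ has orthogonal increments and $d\langle y,y\rangle\le c\|a\|^2dt$. The same holds for $z$ with $b$ in place of $a$.

(1) We have $\mathbb E\|ea\|^2\le cT\|a\|^2$. By Doob's inequality, $\mathbb E\sup_{t\le T}y(t)^2\le4cT\|a\|^2$.

(2) By independence and orthogonality,

$$\mathbb E\big[\|F^\top ea\|^2\,\big|\,F\big]=\sum_j\|\Delta_jF\|^2\,\mathbb E(\Delta_jy)^2\le ch\|a\|^2\|F\|^2,$$

and $\|F\|=O_p(1)$.

(3) Put $\underline s=t_{j-1}$ for $s\in(t_{j-1},t_j]$. Integration by parts on each interval gives

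$$\sum_j\Delta_jy\,\Delta_jz-[y,z]=\int_0^T\big(y(s-)-y(\underline s)\big)dz(s)+\int_0^T\big(z(s-)-z(\underline s)\big)dy(s).$$

By the Itô isometry each integral has second moment at most $c^2Th\|a\|^2\|b\|^2$.

In each case, sum over the columns and apply Markov's inequality, conditionally on $F$ in (2). ∎

## C Consistency of the Estimators

**Proof of Theorem 1.** Define

$$W=X^\top X-\Lambda F^\top F\Lambda^\top=\Lambda F^\top e+e^\top F\Lambda^\top+e^\top e,\qquad D=\hat\Lambda-\Lambda H.$$

Let $W_i$ be the $i$th column of the symmetric matrix $W$, and let $D_i=\hat\Lambda_i-H^\top\Lambda_i$. Note that $\|\Lambda\|=O(\sqrt N)$ and $\|\hat\Lambda\|=\sqrt{NK}$.

**Step 1: The perturbation is small.** Every column of $[e,e]$ has norm at most $\lambda_1([e,e])=O_p(1)$. Apply Lemma B.1 with $A$ and $B$ equal to $I_N$ or to the $i$th unit vector:

$$\begin{aligned}
\|F^\top e\|&=O_p(\sqrt{N/M}), & \|F^\top e_i\|&=O_p(1/\sqrt M),\\
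\|e^\top e\|&=O_p(N/\sqrt\delta), & \|e^\top e_i\|&=O_p(\sqrt{N/\delta}).
\end{aligned}\tag{2}$$

Hence $\|W\|=O_p(N/\sqrt\delta)$ and $\|W_i\|=O_p(\sqrt{N/\delta})$.

**Step 2: Loadings.** By Weyl's inequality,

$$\lambda_K(V_{MN})\ \ge\ \lambda_K(F^\top F)\,\lambda_K(\Lambda^\top\Lambda/N)-\|W\|/N\ \xrightarrow{p}\ \lambda_K(\Sigma_F)\lambda_K(\Sigma_\Lambda)>0.$$

So $V_{MN}^{-1}=O_p(1)$. With the definition of $H$, the eigenvector equation (1) becomes

$$DV_{MN}=\frac1NW\hat\Lambda. \tag{3}$$

Taking the norm of its $i$th row, and then of the whole matrix, gives

$$\|D_i\|=O_p(\delta^{-1/2}),\qquad \|D\|=O_p(\sqrt{N/\delta}). \tag{4}$$

This proves part 1.

**Step 3: Rotation.** We have $Q_{MN}=O_p(1)$, and therefore $H=O_p(1)$. The normalization in (1) and the bound (4) give

$$Q_{MN}H=I_K-\frac1N\hat\Lambda^\top D=I_K+O_p(\delta^{-1/2}). \tag{5}$$

So $H$ is invertible with probability tending to one, and $H^{-1}=(Q_{MN}H)^{-1}Q_{MN}=Q_{MN}+O_p(\delta^{-1/2})$.

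**Step 4: Factors and common components.** By the definition of $\hat F$,

$$\hat F=FQ_{MN}^\top+R,\qquad R=\frac1Ne\hat\Lambda=\frac1Ne\Lambda H+\frac1NeD. \tag{6}$$

By Lemma B.1(1), both $\|e\Lambda\|_*$ and $\|e\|_*$ are $O_p(\sqrt N)$. With (4) this gives $\|R\|_*=O_p(\delta^{-1/2})$. Since $\|F\|_*=O_p(1)$, Step 3 now yields $\|\hat F-FH^{-\top}\|_*=O_p(\delta^{-1/2})$. The identity

$$\hat C_i-C_i=(\hat F-FH^{-\top})\hat\Lambda_i+FH^{-\top}D_i$$

completes part 2.

**Step 5: Quadratic covariations.** Note that $\hat e_i-e_i=C_i-\hat C_i$. By part 2, the matrices $\hat F$, $\hat C_i$ and $\hat e_i$ are within $O_p(\delta^{-1/2})$ of $FH^{-\top}$, $C_i$ and $e_i$ in the norm $\|\cdot\|$. These three matrices and $Y$ have norm $O_p(1)$. By Cauchy–Schwarz, replacing the estimates by their targets changes each product in part 3 by $O_p(\delta^{-1/2})$. What remains are realized covariations of fixed semimartingales, multiplied by $H^{-1}=O_p(1)$ where $F$ occurs. They converge to the quadratic covariations. ∎

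## D Distribution of the Loadings

**Lemma D.1. Limit of the rotation**

*Under Assumptions 1 and 3 and the sign convention of Section 5, $V_{MN}\xrightarrow{p}V$, $H\xrightarrow{p}Q^{-1}$ and $Q_{MN}\xrightarrow{p}Q$.*

*Proof.* Put $U=\Sigma_\Lambda^{1/2}H$ and $S=\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}$. By (1) and (4), $U^\top U=I_K+o_p(1)$. Since $V_{MN}=\hat F^\top\hat F$, Theorem 1(3) gives $V_{MN}=U^\top SU+o_p(1)$.

Every subsequence has a further subsequence along which both relations hold almost surely. Along it, each limit point of $U$ is an orthogonal matrix that diagonalizes $S$ with decreasing diagonal. The eigenvalues are distinct, so this limit point equals $\Upsilon$ up to column signs, and the convention fixes the signs. Hence $U\xrightarrow{p}\Upsilon$ and $V_{MN}\xrightarrow{p}V$. The limit of $Q_{MN}$ follows from (5). ∎

**Proof of Theorem 2.**

**Step 1: Expansion.** Since $W=e^\top F\Lambda^\top+X^\top e$, equation (3) can be written as

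$$DV_{MN}=e^\top FQ_{MN}^\top+X^\top R. \tag{7}$$

Its $i$th row is

$$V_{MN}D_i=Q_{MN}F^\top e_i+\frac1ND^\top e^\top X_i+\frac1NH^\top\Lambda^\top e^\top X_i.$$

By (2), $\|e^\top X_i\|=O_p(\sqrt{N/\delta})$, so (4) makes the second term $O_p(1/\delta)$. For the third term, Lemma B.1, Assumption 2 and the bound on the loadings give

$$\Lambda^\top e^\top X_i=\Lambda^\top e^\top F\Lambda_i+\Lambda^\top(e^\top e_i-[e,e_i])+\Lambda^\top[e,e_i]=O_p(\sqrt{N/M}+1).$$

So the third term is also $O_p(1/\delta)$. This proves the expansion. Part 2 follows from it because $F^\top e_i=O_p(M^{-1/2})$.

**Step 2: Limit of $F^\top e_i$.** Lemma B.1(2), applied on each interval $[0,t]$, shows that the process $[F,e_i]$ vanishes. Hence $F$ and $e_i$ have no common jumps, and their spot covariance is zero almost everywhere.

The càdlàg process $\sigma_{e_i}^2$ is determined by the path of $e_i$. Its countably many discontinuity times are therefore independent of $F$. As $F$ has no fixed jump times, $\sigma_{e_i}^2$ is a.s. continuous at all jumps of $F$. In the same way $\sigma_F^2$ is continuous at all jumps of $e_i$.

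Apply Theorem F.1 to $(F,e_i)$ and consider the off-diagonal block of the limit, conditionally on the original $\sigma$-field and the variables $\kappa_p$. It is a sum of independent centered Gaussian terms:

- the continuous part, with covariance $\int_0^T\sigma_F^2\sigma_{e_i}^2ds$;
- one term for each jump of $F$, with covariance $\Delta F\Delta F^\top\sigma_{e_i}^2$;
- one term for each jump of $e_i$, with covariance $(\Delta e_i)^2\sigma_F^2$.

These covariances do not involve the $\kappa_p$. Hence $\sqrt MF^\top e_i\xrightarrow{L-s}N(0,T\Gamma_i)$. If $\sqrt M/N\to0$, then $\sqrt M/\delta\to0$, and part 1 follows from Step 1 and Lemma D.1. ∎

## E Distribution of the Factors

**Lemma E.1. Residual increments and terminal residuals**

*Under Assumptions 1 and 3, the vector $u\in\mathbb R^M$ with entries $u_j=(\Delta_je)^\top e(T)$ satisfies $\|u\|=O_p(N/\sqrt\delta)$ and $\|F^\top u\|=O_p(N/\delta)$.*

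*Proof.* Write

$$u_j=\|\Delta_je\|^2+(\Delta_je)^\top e(t_{j-1})+(\Delta_je)^\top\big(e(T)-e(t_j)\big).$$

The first terms form the diagonal of $ee^\top$. By (2), this diagonal has norm at most $\|ee^\top\|=\|e^\top e\|=O_p(N/\sqrt\delta)$. Conditioning at $t_{j-1}$ and at $t_j$, respectively, shows that each of the other two terms has second moment at most $c^2NTh$. They contribute $O_p(\sqrt N)$ to $\|u\|$, which proves the first claim.

Fix $\varepsilon>0$. Using (H), stop $F$ before its coefficients become large and delete its jumps above a high level. This gives a process $\tilde F$ that equals $F$ on $[0,T]$ with probability at least $1-\varepsilon$. It is the sum of an integral of a bounded drift and a martingale whose predictable variation has a bounded density.

Cauchy–Schwarz for the drift and orthogonality for the martingale give $\mathbb E\|\tilde F^\top w\|^2\le L\|w\|^2/M$ for all nonrandom $w\in\mathbb R^M$, where $L$ does not depend on $w$ or $M$. Therefore, for all $x>0$,

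$$\mathbb P\big(\|F^\top w\|>x\|w\|/\sqrt M\big)\le\varepsilon+L/x^2.$$

As $u$ is independent of $F$, the same inequality holds with $w=u$. Hence $\|F^\top u\|=O_p(\|u\|/\sqrt M)=O_p(N/\delta)$. ∎

The next proof uses the classical exponential-martingale method for central limit theorems, as in Hall and Heyde (1980, Chapter 3).

**Lemma E.2. Stable limit of the averaged residuals**

*Under Assumptions 1 and 4, $N^{-1/2}\Lambda^\top e(T)\xrightarrow{L-s}N(0,\Phi)$.*

*Proof.* Fix $\theta\in\mathbb R^K$ and a bounded real random variable $\xi$. Put $a_N=\Lambda\theta/\sqrt N$ and $v=\theta^\top\Phi\theta$. It suffices to show that

$$\mathbb E\big[\xi\exp(\mathrm i\,a_N^\top e(T))\big]\to\mathbb E\big[\xi\exp(-v/2)\big].$$

**Step 1: Removing the jumps.** The predictable variation of $a_N^\top e^D$ is bounded by $cT\|a_N\|^2=O(1)$ and tends to zero in probability. So its mean tends to zero. This mean is also the second moment of $a_N^\top e^D(T)$ and the mean of its quadratic variation. We may therefore replace $a_N^\top e$ by $m_N=a_N^\top e^C$, and $\langle m_N,m_N\rangle\xrightarrow{p}v$.

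**Step 2: The exponential martingale.** The process

$$\mathcal E_N(t)=\exp\big(\mathrm i\,m_N(t)+\tfrac12\langle m_N,m_N\rangle_t\big)$$

is bounded uniformly in $N$ and $t\le T$. It satisfies $\mathcal E_N(T)-1=\mathrm i\int_0^T\mathcal E_N\,a_N^\top de^C$.

Every predictable $\varphi$ with finitely many nonzero coordinates satisfies $\mathbb E(\int\varphi^\top de^C)^2\le c\,\mathbb E\int\|\varphi\|^2dt$. By the Riesz representation theorem there is an $\ell^2$-valued process $\psi$ with $\mathbb E\int\|\psi\|^2dt<\infty$ such that

$$\mathbb E\Big[\xi\int_0^T\varphi^\top de^C\Big]=\mathbb E\int_0^T\varphi^\top\psi\,dt$$

for all such square integrable $\varphi$. Padded with zeros, the vectors $a_N$ are bounded in $\ell^2$ and tend to zero in each coordinate. So $a_N^\top\psi\to0$ pointwise, and dominated convergence gives

$$\mathbb E\big[\xi(\mathcal E_N(T)-1)\big]=\mathrm i\,\mathbb E\int_0^T\mathcal E_N\,a_N^\top\psi\,dt\to0.$$

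**Step 3: Conclusion.** Apply Step 2 with $\xi\exp(-v/2)$ in place of $\xi$:

$$\mathbb E\big[\xi\exp(\mathrm i\,m_N(T))\big]=\mathbb E\big[\xi\exp(-v/2)\,\mathcal E_N(T)\big]+o(1)\to\mathbb E\big[\xi\exp(-v/2)\big].\qquad∎$$

**Proof of Theorem 3.** By (5) and (6),

$$\hat F(T)-H^{-1}F(T)-\frac1NH^\top\Lambda^\top e(T)=\frac1ND^\top e(T)-\frac1N\big(H^\top\Lambda^\top D+D^\top D\big)H^{-1}F(T).$$

By (4), $D^\top D/N=O_p(1/\delta)$. It remains to show that $A^\top D/N=O_p(1/\delta)$ for $A=\Lambda$ and for $A=e(T)$. Put $Z=eA/N$. Equation (7) gives

$$\frac1NA^\top DV_{MN}=Z^\top FQ_{MN}^\top+Z^\top R+\frac{A^\top\Lambda}{N}F^\top R.$$

In both cases $\|Z\|=O_p(\delta^{-1/2})$ and $\|F^\top Z\|=O_p(1/\delta)$. This is Lemma B.1 for $A=\Lambda$ and Lemma E.1 for $A=e(T)$. Since $\|R\|=O_p(\delta^{-1/2})$, the first two terms are $O_p(1/\delta)$.

For the last term, $\|A\|=O_p(\sqrt N)$ gives $A^\top\Lambda/N=O_p(1)$. By Lemma B.1(2) and (4),

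$$F^\top R=\frac1NF^\top e\Lambda H+\frac1NF^\top eD=O_p(1/\delta).$$

This proves the expansion. If $\sqrt N/M\to0$, then $\sqrt N/\delta\to0$, and Lemmas D.1 and E.2 give the limit law. ∎

## F A Classical Limit Theorem

A $d$-dimensional process $Y$ satisfies **condition (H)** if

$$Y(t)=\int_0^tb_s\,ds+\int_0^t\sigma_s\,d\beta_s+(\zeta1_{\{\|\zeta\|\le1\}})\star(\mu-\nu)_t+(\zeta1_{\{\|\zeta\|>1\}})\star\mu_t,$$

where $\beta$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu=dt\otimes n(dx)$, and:

- $b$ is locally bounded, and $\sigma$ is adapted and càdlàg;
- $\zeta$ is predictable, and there are stopping times $\tau_r\uparrow\infty$ and nonrandom functions $\gamma_r$ with $\int\gamma_r^2\,dn<\infty$ such that $\|\zeta(\omega,t,x)\|\wedge1\le\gamma_r(x)$ for $t\le\tau_r$.

**Theorem F.1. Central limit theorem for realized covariation** (Jacod and Protter (2012), Theorem 5.4.2, with the representation of the limit given in their Section 5.4)

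*Let $Y$ satisfy (H), with jump times $T_p$ and spot covariance $\Sigma_s=\sigma_s\sigma_s^\top$. Then*

$$\sqrt{M/T}\,\big(Y^\top Y-[Y,Y]\big)\xrightarrow{L-s}\mathcal G+\sum_{T_p\le T}\big(\Delta Y(T_p)\rho_p^\top+\rho_p\Delta Y(T_p)^\top\big),$$

*where*

$$\rho_p=\sqrt{\kappa_p}\,\sigma_{T_p-}\eta_p^-+\sqrt{1-\kappa_p}\,\sigma_{T_p}\eta_p^+.$$

*Conditionally on the original $\sigma$-field, $\mathcal G$ and all the $\kappa_p$ and $\eta_p^\pm$ are independent. The $\kappa_p$ are uniform on $[0,1]$, the $\eta_p^\pm$ are standard normal vectors, and $\mathcal G$ is a centered Gaussian matrix with*

$$\operatorname{Cov}(\mathcal G^{kl},\mathcal G^{qr})=\int_0^T\big(\Sigma_s^{kq}\Sigma_s^{lr}+\Sigma_s^{kr}\Sigma_s^{lq}\big)ds.$$
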